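\documentclass[11pt]{article}
\usepackage[paper=letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wstd}{w^{\mathrm{std}}}
\newcommand{\wrob}{w^{\mathrm{rob}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{More Data Expands the Generalization Gap in Every Norm:\\ A Polymatroid Characterization and Sharp Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
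\maketitle

\begin{abstract}
An adversarially trained classifier often does worse on clean data than a standard one. Chen, Min, Zhang and Karbasi proved that against a strong adversary this gap can grow with every additional training point. Their theorem concerns the linear loss on a Gaussian mixture with diagonal covariance, $\ell_\infty$ attacks, and parameters in a cube. We prove the same behavior for every attack norm and every covariance when the parameters lie in the dual ball. Both results are instances of a characterization. For an adversary who perturbs independent blocks of features, each in an arbitrary norm, the gap is always nonnegative, and always increasing in the strong adversary regime, if and only if the constraint on the dual norms of the parameter blocks is a polymatroid. For weak adversaries we give explicit increasing and decreasing stages. In the original model we locate the turning point with optimal constants and determine how many peaks the gap can have.
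\end{abstract}

\section{Introduction}

Adversarial training protects a classifier against small perturbations of its input \citep{goodfellow,madry}, and the protection often costs accuracy on clean data \citep{tsipras}. One may hope to remove this cost by collecting more data. \citet{chen} examined this hope through the \emph{cross generalization gap} $g_n$, the expected clean test loss of the robust model minus that of the standard model after training on $n$ points. Their main theorem treats a Gaussian mixture under the linear loss. It says that $g_n\ge0$ and that there are two regimes. Against a strong adversary, $g_n$ increases for all $n$. Against a weak one, it increases for small $n$ and decreases for large $n$.

In that theorem both the attack set and the parameter set are cubes. Training therefore splits into one-dimensional problems, and the proof studies an explicit combination of three Gaussian distribution functions. With an $\ell_2$ attack, or with an $\ell_1$ constraint on the parameters, the coordinates interact and this formula is lost. It is then unclear whether the phenomenon is a feature of adversarial training or of the cube.

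We answer this question for a family of problems that includes every attack norm with its dual ball, and $\ell_\infty$ attacks with every sign-invariant convex parameter set. Within this family we determine exactly when the phenomenon holds for all Gaussian models.

\subsection{Our Contributions}

We split the features into blocks and let the adversary perturb each block in a norm of its own. The learner constrains the vector of dual norms of the parameter blocks to a convex set $P$.

First, when $P$ is a polymatroid, we prove that the gap is positive, compute its limit, and establish both regimes (Theorem~\ref{thm:main}). With one block this covers every norm and every covariance matrix, and the gap increases for all $n$ exactly when the attack budget is at least the norm of the class mean (Corollary~\ref{cor:norm}). No closed form is used. We couple all sample sizes through the quantiles of the block norms, and show that under this coupling the gap is the mean of a random increasing function.

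Second, we prove a converse (Theorem~\ref{thm:converse}). For every $P$ that is not a polymatroid, there are Gaussian models in the strong adversary regime whose gap is negative and decreasing over any prescribed finite range of $n$. For example, under $\ell_\infty$ attacks the conclusion of \citet{chen} holds for the $\ell_1$ and $\ell_\infty$ parameter balls and fails for every other $\ell_p$ ball.

Third, we sharpen the weak adversary regime under $\ell_\infty$ attacks (Theorems~\ref{thm:linf} and~\ref{thm:cube}). The thresholds of \citet{chen} involve the constant $3/2$ and an unspecified constant $K_0$. We show that both can be replaced by $3$, which is optimal. We also show that between the thresholds the gap can have $d$ peaks in dimension $d$, and no more.

\section{Related Work}

\paragraph{Sample size and the linear loss}
The closest work is \citet{chen}, from which we take the model, the gap and the two regimes. \citet{min} study the test loss of the robust classifier in the same model, and a separate discrete model with the 0-1 loss. \citet{hayes} states a label-noise variant of the threshold for the increasing stage. Without label noise it contains the term $2n_j$, with $n_j$ as in \eqref{eq:nj} below. \citet{mousavi} train with the linear loss over $\ell_p$ balls and give conditions under which the two classifiers coincide with high probability. We know of no earlier finite-sample monotonicity theorem for the gap under general norms, and of no characterization of the parameter sets for which one holds.

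\paragraph{General norms in Gaussian mixtures}
\citet{bhagoji} and \citet{dobriban} describe optimal robust classifiers for a known distribution. \citet{schmidt} and \citet{dan} study the sample complexity of robust learning. \citet{javanmard} compute the standard and robust accuracy of adversarial training for $\ell_p$ attacks and anisotropic covariances, in the limit where $n$ and $d$ grow proportionally. They handle nonlinear losses, which we do not. Our results hold at each finite $n$ and $d$.

\paragraph{Other relevant work}
Polymatroids were introduced by \citet{edmonds}, and their support functions are the extensions of \citet{lovasz}. The associated norms were used for structured sparsity by \citet{bach}. The convexity of quantiles that drives our coupling is a standard consequence of log-concavity in chance-constrained programming \citep{prekopabook}.

\section{Preliminaries}

\subsection{Notation}

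Let $[m]=\{1,\dots,m\}$, let $\one_S$ be the indicator vector of $S\subseteq[m]$, and let $\one=\one_{[m]}$. For $v\in\bR^m$ we write $\{v>\xi\}=\{j:v_j>\xi\}$, and $v_+$ is the positive part. The Euclidean norm is $|\cdot|$. The standard Gaussian density in any dimension is $\varphi$, the univariate distribution function is $\Phi$, and the density of $\cN(0,\Sigma)$ is $\varphi_\Sigma$.

Fix a splitting $\bR^d=\bR^{d_1}\times\dots\times\bR^{d_m}$, and let $z(j)$ be the $j$-th block of $z$. Block $j$ carries an arbitrary norm $N_j$, with unit ball $K_j$ and dual norm $N_j^*$. We put $N(z)=(N_j(z(j)))_{j\in[m]}$ and $N^*(w)=(N_j^*(w(j)))_{j\in[m]}$.

A \emph{weight set} is a compact convex $P\subseteq\bR^m_{\ge0}$ with nonempty interior such that $0\le p'\le p\in P$ implies $p'\in P$. Its support function and rank function are
\[
h(v)=\max_{p\in P}\ip pv=h(v_+)\,,\qquad f(S)=h(\one_S)\,.
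\]
It is a \emph{polymatroid} if $f$ is submodular, that is, $f(A\cup B)+f(A\cap B)\le f(A)+f(B)$, and
\[
P=\Big\{p\ge0:\ \sum_{j\in S}p_j\le f(S)\text{ for all }S\subseteq[m]\Big\}\,.
\]
For $A\subseteq[m]$ and $v\ge0$ we define
\begin{equation}\label{eq:hA}
h_A(v)=\int_0^\infty\big[f(A\cup\{v>\xi\})-f(A)\big]\,d\xi\,.
\end{equation}

\subsection{Problem Setup}

The label $y$ is uniform on $\{\pm1\}$ and $x\mid y\sim\cN(y\mu,\Sigma)$, with $\Sigma$ positive definite. We write $\mu_j=\mu(j)$, and $\Sigma_j$ is the $j$-th diagonal block of $\Sigma$. The loss is $-y\ip wx$. The adversary has a budget $\eps>0$ and may add to $x$ any vector of $\eps K_1\times\dots\times\eps K_m$. The parameter set is
\[
\Theta=\{w\in\bR^d:N^*(w)\in P\}
\]
for a weight set $P$. Three cases are worth keeping in mind.
\begin{enumerate}[label=(\roman*),nosep]
\item \emph{One block.} With $m=1$ and $P=[0,W]$, the attack norm is arbitrary and $\Theta$ is the dual ball of radius $W$. This $P$ is a polymatroid.
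\item \emph{Scalar blocks.} With $m=d$ and $N_j=|\cdot|$, the attack is $\ell_\infty$ and $\Theta$ is any convex body invariant under sign changes of the coordinates. The sets $\{\|w\|_\infty\le1,\ \|w\|_1\le k\}$ come from polymatroids, with $f(S)=\min\{|S|,k\}$.
\item \emph{The cube.} Scalar blocks with $P=[0,W]^d$ and diagonal $\Sigma$ give the model of \citet{chen}. Every box $\prod_j[0,W_j]$ is a polymatroid.
\end{enumerate}

Given $n$ independent training points, let $u=\frac1n\sum_iy_ix_i\sim\cN(\mu,\Sigma/n)$. The worst perturbation adds $\eps\sum_jN_j^*(w(j))$ to the loss of each point. The minimizers of the clean and the worst-case training loss are therefore
\begin{equation}\label{eq:w}
\wstd_n=\argmax_{w\in\Theta}\ \ip wu\,,\qquad
\wrob_n=\argmax_{w\in\Theta}\ \Big(\ip wu-\eps\sum_{j}N_j^*(w(j))\Big)\,.
\end{equation}
Both are almost surely unique (Lemma~\ref{lem:rep}). The clean test loss of $w$ is $-\ip w\mu$, so the cross generalization gap is
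\[
g_n=\E\,\ip{\wstd_n-\wrob_n}{\mu}\,.
\]
The law of $u$ makes sense for every real $n>0$. Our monotonicity statements hold for real $n$, and hence for integers.

\section{Classification}

The robust classifier discards block $j$ whenever $N_j(u(j))<\eps$. The behavior of the gap is governed by the probability of this event,
\[
\pi_j(n)=\Pr[N_j(u(j))\le\eps]\,.
\]
To describe it, measure lengths in block $j$ by $|\Sigma_j^{-1/2}\,\cdot\,|$. Let $s_j$ be the length of $\mu_j$, which is the signal-to-noise ratio of the block. Let $\Delta_j$ and $D_j$ be the smallest and the largest distance from $\mu_j$ to a point of $\eps K_j$.

\begin{lemma}[Critical sample size, \textbf{proof in Appendix~\ref{app:crit}}]\label{lem:crit}
There is $n_j\in(0,\infty]$ such that $\pi_j$ is strictly increasing for $n\le n_j$ and strictly decreasing for $n\ge n_j$. If $N_j(\mu_j)\le\eps$, then $n_j=\infty$. Otherwise
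\[
\max\Big\{\frac1{2s_j^2},\frac{d_j}{D_j^2}\Big\}\le n_j\le\frac{d_j}{\Delta_j^2}\,.
\]
For a scalar block with mean $\mu_j>\eps$ and variance $\sigma_j^2$,
\begin{equation}\label{eq:nj}
n_j=\frac{\sigma_j^2}{\mu_j\eps}\artanh\frac{\eps}{\mu_j}\,.
\end{equation}
\end{lemma}

In particular $\pi_j(\infty)=\lim_n\pi_j(n)$ exists. It equals $1$ if $N_j(\mu_j)<\eps$ and $0$ if $N_j(\mu_j)>\eps$. For a scalar block with $|\mu_j|=\eps$ it equals $1/2$.

\subsection{Gaussian Model with General Norms}

\begin{theorem}[Polymatroid constraints, \textbf{proof in Appendix~\ref{app:main}}]\label{thm:main}
Let $P$ be a polymatroid and $\mu\ne0$. Assume that $\Sigma$ is block diagonal or that $P$ is a box. Then the following hold for all norms $N_1,\dots,N_m$.
\begin{enumerate}[label=(\alph*)]
\item $g_n>0$ for all $n$.
\item $\lim_{n\to\infty}g_n=\E\,h_A(N(\mu))$, where the random set $A$ contains each $j$ independently with probability $1-\pi_j(\infty)$. If no $N_j(\mu_j)$ equals $\eps$, the limit is $h_A(N(\mu))$ with $A=\{N(\mu)>\eps\}$.
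\item $g_n$ is strictly increasing for $n\le\min_jn_j$. If $\eps<N_j(\mu_j)$ for all $j$ with $\mu_j\ne0$, then $g_n$ is strictly decreasing for
\[
n\ge\max_{j:\,\mu_j\ne0}\ \frac1{\Delta_j^2}\Big(d+2+\frac{3s_j}{\Delta_j}\Big)\,.
\]
\item If $\eps\ge\max_jN_j(\mu_j)$, then $g_n$ is strictly increasing for all $n$.
\end{enumerate}
\end{theorem}

The four parts correspond to the four parts of Theorem~1 of \citet{chen}. Part (d) is the strong adversary regime, in which the class mean is itself an admissible perturbation. Part (c) contains the two stages of the weak adversary regime. Its first half needs no assumption on $\eps$, and it gives one reason for the growth in both regimes: the gap grows for as long as more data makes every block more likely to be discarded.

The case of one block is the easiest to read. We drop the block index.

\begin{cor}[Any norm and any covariance, \textbf{proof in Appendix~\ref{app:cor}}]\label{cor:norm}
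Let $N$ be any norm on $\bR^d$, let $\Theta=\{w:N^*(w)\le W\}$, let $\Sigma$ be any positive definite matrix, and let $\mu\ne0$. Then $g_n>0$ for all $n$.
\begin{enumerate}[label=(\alph*),nosep]
\item If $\eps\ge N(\mu)$, then $g_n$ is strictly increasing for all $n$. Its limit is $WN(\mu)$ when $\eps>N(\mu)$.
\item If $\eps<N(\mu)$, then $g_n$ is strictly increasing for $n\le\max\{1/(2s^2),d/D^2\}$, and it decreases strictly to $0$ for $n\ge(d+2+3s/\Delta)/\Delta^2$.
\item If $\eps<N(\mu)$ and $\eps N^*(\Sigma^{-1}\mu)\le\mu^\top\Sigma^{-1}\mu$, then $g_n$ is log-concave in $\sqrt n$. It has exactly one turning point, which lies between $(d+2)/D^2$ and $(d+2)/\Delta^2$.
\end{enumerate}
\end{cor}

For $\ell_2$ attacks and $\Sigma=\sigma^2I$, part (c) covers the whole weak adversary regime. The gap then peaks between $(d+2)\sigma^2/(|\mu|+\eps)^2$ and $(d+2)\sigma^2/(|\mu|-\eps)^2$. For fixed $|\mu|$, $\sigma$ and $\eps$, the length of the increasing stage is thus linear in the dimension.

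\subsection{Necessity of the Polymatroid Constraint}

\begin{theorem}[Converse, \textbf{proof in Appendix~\ref{app:converse}}]\label{thm:converse}
Fix any norms $N_1,\dots,N_m$ and a weight set $P$ that is not a polymatroid. For every $\eps>0$ and every positive integer $n_0$, there are a mean $\mu$ with $\max_jN_j(\mu_j)<\eps$ and a block diagonal $\Sigma$ such that
\[
0>g_1>g_2>\dots>g_{n_0}\,.
\]
\end{theorem}

Theorems~\ref{thm:main} and~\ref{thm:converse} together give the characterization.

\begin{cor}\label{cor:iff}
For any norms $N_1,\dots,N_m$ and any weight set $P$, the following are equivalent.
\begin{enumerate}[label=(\alph*),nosep]
\item $P$ is a polymatroid.
\item $g_n\ge0$ for all $n$, $\eps$, $\mu$ and block diagonal $\Sigma$.
\item $g_n$ is nondecreasing in $n$ whenever $\eps>\max_jN_j(\mu_j)$ and $\Sigma$ is block diagonal.
\end{enumerate}
\end{cor}

So the constraints under which robustness never improves the clean loss are exactly those under which more data always widens the gap against a strong adversary. A polymatroid is a polytope. Hence, for $\ell_\infty$ attacks in dimension $d\ge2$, an $\ell_p$ parameter ball has these properties if and only if $p\in\{1,\infty\}$.

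\subsection{Sharp Thresholds for $\ell_\infty$ Attacks}

In this subsection the blocks are scalar and $\sigma_j^2=\Sigma_{jj}$. Changing signs of coordinates, we may assume $\mu\ge0$. The numbers \eqref{eq:nj} now control both stages, with constants that depend on neither the dimension nor the polymatroid.

\begin{theorem}[Scalar blocks, \textbf{proof in Appendix~\ref{app:linf}}]\label{thm:linf}
Let $P$ be a polymatroid, let $\Sigma$ be diagonal, and let $\eps<\min_j\mu_j$. Then $g_n$ is strictly increasing for $n\le\min_jn_j$ and strictly decreasing for $n\ge6\max_jn_j$. The first statement becomes false if $\min_jn_j$ is multiplied by any constant greater than $1$.
\end{theorem}

For the cube, the turning point of each coordinate can be found exactly.

\begin{theorem}[The cube, \textbf{proof in Appendix~\ref{app:cube}}]\label{thm:cube}
For $\delta\in(0,1)$, the equation $\cosh(\delta\kappa)-\delta\sinh(\delta\kappa)=e^{\delta^2\kappa/2}$ has a unique positive root $\kappa(\delta)$, and
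\begin{equation}\label{eq:kappa}
\max\Big\{\frac{3\artanh\delta}{\delta},\ 2\log\frac2{1-\delta}\Big\}<\kappa(\delta)<\frac{(3+\delta^2)\artanh\delta}{\delta}<3+2\log\frac1{1-\delta}\,.
\end{equation}
Let $\Theta=[-W,W]^d$, let $\Sigma$ be any positive definite matrix, and let $J=\{j:\mu_j>0\}$ be nonempty. Assume $\eps<\min_{j\in J}\mu_j$ and put $n_j^*=\kappa(\eps/\mu_j)\,\sigma_j^2/\mu_j^2$.
\begin{enumerate}[label=(\alph*),nosep]
\item $g_n$ is strictly increasing for $n\le\min_{j\in J}n_j^*$ and strictly decreasing for $n\ge\max_{j\in J}n_j^*$.
\item $g_n$ has at most $|J|$ local maxima. For every $d$, some such model has $d$ local maxima, even along integer $n$.
\end{enumerate}
\end{theorem}

In this notation, the bounds of \citet{chen} read
\[
\max\Big\{\frac32,\ 2\log\frac1{1-\delta}\Big\}<\kappa(\delta)<K_0+2\log\frac1{1-\delta}\,.
\]
The bounds \eqref{eq:kappa} are stronger for every $\delta$. The two expressions adjacent to $\kappa(\delta)$ in \eqref{eq:kappa} differ by $o(1)$ both as $\delta\to0$ and as $\delta\to1$. In particular $\kappa(\delta)\to3$ as $\delta\to0$, so the smallest valid $K_0$ is $3$.

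\subsection{Discussion}

\paragraph{A factor of two}
For the cube, Theorem~\ref{thm:main}(b) gives the limit $W\sum_j\mu_j\pi_j(\infty)$, which is half the value stated by \citet{chen}. Their proof uses $\wrob=W\sign(u-\eps\sign u)$. When $0<|u(j)|<\eps$, however, the function $u(j)w-\eps|w|$ is negative for all $w\ne0$, so the maximizer in \eqref{eq:w} has $\wrob(j)=0$. The correct gap is
\begin{equation}\label{eq:cube}
g_n=W\sum_j\mu_j\big(\Pr[0<u(j)<\eps]-\Pr[-\eps<u(j)<0]\big)\,.
\end{equation}
This is exactly half of their expression, so the other parts of their theorem are unaffected. The correction does matter for the robust test loss itself, which equals
\[
-W\sum_j\mu_j\Big[\Phi\Big(\frac{\sqrt n(\mu_j-\eps)}{\sigma_j}\Big)+\Phi\Big(\frac{\sqrt n(\mu_j+\eps)}{\sigma_j}\Big)-1\Big]\,.
\]
It decreases in $n$ whenever $\eps\le\min_j\mu_j$. The intermediate increasing stage in Theorem~1(b) of the arXiv version of \citet{min} therefore does not occur for the exact maximizer.

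\paragraph{The role of Gaussian noise}
Theorem~\ref{thm:main}(d) does not extend to all symmetric log-concave noise. Take $d=W=1$, $\mu=\eps=1/10$, and noise uniform on $[-1,1]$. On $|z|\le1/3$, the averages of two and three noise variables have densities $1-|z|$ and $\frac98(1-3z^2)$. Formula \eqref{eq:cube} remains valid and gives $g_2=\mu^3>\frac{27}4\mu^4=g_3$.

\section{Conclusion}

For the linear loss on a Gaussian mixture, the growth of the cross generalization gap occurs under every attack norm. Whether it occurs for all data parameters is decided by the constraint on the classifier, and in our block model the necessary and sufficient condition is that the weight set be a polymatroid. For every other weight set, adversarial training can beat standard training on clean data, by a margin that grows over an arbitrarily long range of sample sizes.

Several questions remain. We do not know whether the gap for one block has a single peak without the condition in Corollary~\ref{cor:norm}(c). We do not claim that the decreasing thresholds in Theorems~\ref{thm:main} and~\ref{thm:linf} are optimal. Correlated blocks under a general polymatroid, and nonlinear losses, are outside our analysis.

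\appendix

\section{Proof of Lemma~\ref{lem:crit}}\label{app:crit}

Throughout the appendices $t=\sqrt n$, $G(t)=g_{t^2}$, and $Z\sim\cN(0,\Sigma)$. Thus $tu$ has the law of $t\mu+Z$. We use four classical results.
\begin{enumerate}[label=(F\arabic*)]
\item \citep{prekopa} If $\psi(a,z)$ is log-concave jointly in the vectors $a$ and $z$, then $\int\psi(a,z)\,dz$ is log-concave in $a$.
\item \citep{bl} If $X$ is a standard Gaussian vector conditioned on a convex body, then $\Var\psi(X)\le\E|\nabla\psi(X)|^2$ for smooth $\psi$. In particular $\Cov X\preceq I$.
\item \citep{edmonds} If $f$ is nondecreasing and submodular with $f(\emptyset)=0$, and $v\ge0$, then the maximum of $\ip pv$ over $\{p\ge0:\sum_{j\in S}p_j\le f(S)\text{ for all }S\}$ is $\int_0^\infty f(\{v>\xi\})\,d\xi$.
\item (Descartes' rule; \citealp{polya}) If $\lambda_1<\dots<\lambda_k$ and the $c_i$ are not all zero, then $\sum_ic_ie^{\lambda_in}$ has at most as many real zeros as $c_1,\dots,c_k$ has sign changes.
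\end{enumerate}
We also use the following remark. A positive, nonconstant, real-analytic, log-concave function on an open interval has at most one critical point. Its derivative is positive before that point and negative after it. Indeed, the logarithmic derivative is nonincreasing and analytic, so two zeros would make it vanish identically.

For $a\in\bR$ and $\xi\ge0$ define
\[
q_j(a,\xi)=\Pr[N_j(a\mu_j+Z(j))\le\xi]\,,\qquad\eta_j=-\partial_aq_j\,,\qquad\Pi_j(t)=q_j(t,\eps t)=\pi_j(t^2)\,.
\]
To \emph{whiten} block $j$ is to replace $\mu_j$, $\Sigma_j$ and $N_j$ by $\Sigma_j^{-1/2}\mu_j$, $I$ and $N_j(\Sigma_j^{1/2}\,\cdot\,)$. This preserves $q_j$, $s_j$, $\Delta_j$ and $D_j$. In the rest of this appendix we consider one whitened block and drop its index, except in $d_j$ and $n_j$.

For fixed $a$, the function $q(a,\cdot)$ increases continuously and strictly from $0$ to $1$. Let $Q(a,\cdot)$ be its inverse on $(0,1)$.

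\begin{lemma}\label{lem:quantile}
The function $q$ is real-analytic, jointly log-concave, and even in $a$. For each $v\in(0,1)$, the function $Q(\cdot,v)$ is convex, $N(\mu)$-Lipschitz, and nondecreasing on $[0,\infty)$. If $\mu\ne0$, then $\eta(a,\xi)>0$ for $a,\xi>0$, and the right derivative of $Q(\cdot,v)$ is positive on $(0,\infty)$.
\end{lemma}

\begin{proof}
We have
\[
q(a,\xi)=\int\one\{N(z)\le\xi\}\,\varphi(z-a\mu)\,dz=\xi^{d_j}\int_K\varphi(\xi z-a\mu)\,dz\,.
\]
The first expression is log-concave by (F1). The second is analytic on $\bR^2$, and it is even in $a$ because $K=-K$.

The epigraph of $Q(\cdot,v)$ is $\{(a,\xi):q(a,\xi)\ge v\}$, which is convex. So $Q(\cdot,v)$ is convex and even, and hence nondecreasing on $[0,\infty)$. The Lipschitz bound follows from $|N(a\mu+Z)-N(a'\mu+Z)|\le|a-a'|N(\mu)$.

If $\mu\ne0$ and $\xi>0$, then $q(\cdot,\xi)$ is positive, tends to $0$ at infinity, and has a critical point at $0$. The remark above gives $\eta>0$ for $a>0$, a strict form of the inequality of \citet{anderson}. Then $Q(\cdot,v)$ is strictly increasing on $[0,\infty)$, and by convexity its right derivative is positive on $(0,\infty)$.
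\end{proof}

\begin{lemma}\label{lem:mean}
Let $C=-C$ be a convex body, and let $X$ be a standard Gaussian vector conditioned on $b-C$. Then $|\E X|^2\le\ip{\E X}{b}$. In particular $|\E X|\le|b|$.
\end{lemma}

\begin{proof}
Let $U(b)=-\log\int_C\varphi(b-z)\,dz$. Differentiation gives $\nabla U(b)=\E X$ and $\nabla^2U(b)=I-\Cov X$, so $0\preceq\nabla^2U\preceq I$ by (F2). Since $U$ is even, $\nabla U(0)=0$. Hence $\E X=Mb$, where $M=\int_0^1\nabla^2U(\theta b)\,d\theta$ satisfies $0\preceq M\preceq I$. The claim follows from $M^2\preceq M$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:crit}]
On $(0,\infty)$ the function $\Pi$ is positive, analytic and log-concave, and $\Pi(0+)=0$. The remark above gives the existence of $n_j$. If $N(\mu)\le\eps$, the convex set $\eps K-\mu$ contains $0$. Then $\Pi(t)=\Pr[Z\in t(\eps K-\mu)]$ is nondecreasing, and $n_j=\infty$.

Let $N(\mu)>\eps$. Then $\Pi(t)\to0$ as $t\to\infty$, so $n_j$ is finite. For $\theta\in(0,1]$ we have
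\begin{equation}\label{eq:scale}
q(t,\theta\eps t)=t^{d_j}\int_{\theta\eps K}\varphi(t(\mu-z))\,dz\,.
\end{equation}
Taking $\theta=1$ gives $t\Pi'(t)/\Pi(t)=d_j-\E|X|^2$, where $X$ is a standard Gaussian vector conditioned on $t(\mu-\eps K)$. So $\E|X|^2=d_j$ at $t^2=n_j$. Since $t\Delta\le|X|\le tD$, we get $d_j/D^2\le n_j\le d_j/\Delta^2$.

Choose $\ell$ with $N^*(\ell)=1$ and $\ip\ell\mu=N(\mu)$. Then $|\ell|\ge N(\mu)/s>\eps/s$, so $|\ip{\ell/|\ell|}{X-t\mu}|\le ts$. The variance of $X$ in the direction of $\ell$ is thus at most $t^2s^2$, and (F2) gives $\tr\Cov X\le d_j-1+t^2s^2$. Lemma~\ref{lem:mean} gives $|\E X|\le ts$. At $t^2=n_j$ we obtain $d_j\le d_j-1+2n_js^2$, that is, $n_j\ge1/(2s^2)$.

Finally, consider a scalar block in its original units, and put $\varphi^\pm=\sigma^{-1}\varphi((\xi\mp a\mu)/\sigma)$. Then
\begin{equation}\label{eq:scalar}
\partial_\xi q=\varphi^++\varphi^-\,,\qquad
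\eta=\mu(\varphi^+-\varphi^-)=\mu\tanh\Big(\frac{a\mu\xi}{\sigma^2}\Big)\,\partial_\xi q\,.
\end{equation}
So $\Pi'(t)$ has the sign of $\eps-\mu\tanh(t^2\mu\eps/\sigma^2)$, which gives \eqref{eq:nj}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

For $r\ge0$ define
\[
F_r(v)=h(v)-h(v-r\one)\,,\qquad\Psi(a,r)=\E\,F_r(N(a\mu+Z))\,.
\]
Since $h$ is nondecreasing and sublinear, $0\le F_r\le rf([m])$. The next lemma holds for every weight set and every $\Sigma$.

\begin{lemma}\label{lem:rep}
For almost every $u$, the maximizers in \eqref{eq:w} are unique and $\wstd-\wrob=\nabla(F_\eps\circ N)(u)$. Moreover,
\begin{equation}\label{eq:rep}
G(t)=(\partial_a\Psi)(t,\eps t)=\E\big[F_{\eps t}(N(t\mu+Z))\,\ip{\Sigma^{-1}\mu}{Z}\big]\,.
\end{equation}
\end{lemma}

\begin{proof}
Maximizing first over the $w$ with a given value $p$ of $N^*(w)$ gives
\[
\max_{w\in\Theta}\Big(\ip wu-r\sum_jN_j^*(w(j))\Big)=\max_{p\in P}\ip p{N(u)-r\one}=h(N(u)-r\one)\,.
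\]
This function of $u$ is convex and Lipschitz, and every maximizer $w$ is a subgradient. It is differentiable almost everywhere, and there the maximizer is its gradient. The cases $r=0$ and $r=\eps$ give the first claim.

By homogeneity, $\nabla(F_\eps\circ N)(u)=\nabla(F_{\eps t}\circ N)(tu)$. Hence $G(t)=\E\ip{\nabla(F_{\eps t}\circ N)(t\mu+Z)}{\mu}$, which equals $(\partial_a\Psi)(t,\eps t)$ by dominated convergence. The last expression in \eqref{eq:rep} comes from differentiating the density in $\Psi(a,r)=\int F_r(N(z))\varphi_\Sigma(z-a\mu)\,dz$.
\end{proof}

If $P$ is a box, both problems in \eqref{eq:w} split over the blocks, and $g_n$ depends on $\Sigma$ only through $\Sigma_1,\dots,\Sigma_m$. So for the rest of this appendix we assume that $P$ is a polymatroid and $\Sigma$ is block diagonal.

For $v\ge0$, (F3) and $h(v-r\one)=h((v-r\one)_+)$ give
\begin{equation}\label{eq:F}
F_r(v)=\int_0^rf(\{v>\xi\})\,d\xi=rf(A)+h_A(v)\,,\qquad\text{where }A=\{v>r\}\,.
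\end{equation}
For each fixed $A$, (F3) applied to $S\mapsto f(A\cup S)-f(A)$ shows that $h_A$ is the support function of a compact subset of $\bR^m_{\ge0}$. So $h_A$ is convex, nondecreasing, Lipschitz and positively homogeneous on $\bR^m_{\ge0}$.

The following lemma is the main step.

\begin{lemma}\label{lem:coupling}
$G$ is strictly increasing on $I=\{t>0:t^2\le\min_jn_j\}$.
\end{lemma}

\begin{proof}
Let $V_1,\dots,V_m$ be independent and uniform on $(0,1)$, and put $R_j(a)=Q_j(a,V_j)$. For each $a$, the vector $R(a)$ has the law of $N(a\mu+Z)$, so $\Psi(a,r)=\E F_r(R(a))$. Let
\[
A(t)=\{R(t)>\eps t\}=\{j:V_j>\Pi_j(t)\}\,.
\]
For each fixed $A$, the function $h_A\circ R$ is convex, because the $R_j$ are convex and $h_A$ is convex and nondecreasing. Writing $\partial^+$ for the right derivative, define
\[
\Gamma(t)=\partial_a^+\,h_{A(t)}(R(a))\big|_{a=t}\,.
\]

Fix $t$. Almost surely no $R_j(t)$ equals $\eps t$. In that case \eqref{eq:F} gives
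\[
F_{\eps t}(R(a))=\eps t\,f(A(t))+h_{A(t)}(R(a))
\]
for all $a$ near $t$. The left side is Lipschitz in $a$ with a deterministic constant, by Lemma~\ref{lem:quantile}. Dominated convergence and \eqref{eq:rep} give $G(t)=\E\,\Gamma(t)$.

We claim that $\Gamma$ is almost surely nondecreasing on $I$. On $I$ every $\Pi_j$ is continuous and strictly increasing. So $A(t)$ starts at $[m]$ and only loses elements: $j$ leaves at the time $\tau_j$ with $\Pi_j(\tau_j)=V_j$, if there is such a time in $I$. These times are almost surely distinct. Between them $A(t)$ is constant, and $\Gamma$ is nondecreasing by convexity.

Suppose that $j$ leaves at time $\tau$, so that the set changes from $A$ to $A\setminus\{j\}$. Every $i\notin A$ left earlier, so $V_i<\Pi_i(\tau)$ and $R_i(\tau)<\eps\tau=R_j(\tau)$. Thus for $a$ near $\tau$ we have $R_i(a)<R_j(a)$ for all $i\notin A$. Compare the integrands of $h_{A\setminus\{j\}}(R(a))$ and $h_A(R(a))$ in \eqref{eq:hA}. For $\xi\ge R_j(a)$ both vanish. For $\xi<R_j(a)$ they differ by $f(A)-f(A\setminus\{j\})$. Hence
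\[
h_{A\setminus\{j\}}(R(a))=h_A(R(a))+\big[f(A)-f(A\setminus\{j\})\big]R_j(a)
\]
near $\tau$. Taking right derivatives and using the convexity of $h_A\circ R$, we get
\begin{equation}\label{eq:jump}
\Gamma(\tau)-\Gamma(\tau-)\ge\big[f(A)-f(A\setminus\{j\})\big]\,\partial^+R_j(\tau)\ge0\,.
\end{equation}
This proves the claim.

For strictness, let $t_1<t_2$ in $I$, and choose $j$ with $\mu_j\ne0$. With positive probability, $\Pi_j(t_1)<V_j<\Pi_j(t_2)$ and $V_i<\Pi_i(t_1)$ for all $i\ne j$. On this event \eqref{eq:jump} applies at some $\tau\in(t_1,t_2)$ with $A=\{j\}$. The jump is at least $f(\{j\})\,\partial^+R_j(\tau)$, which is positive by Lemma~\ref{lem:quantile} and because $P$ has nonempty interior. So $G(t_2)>G(t_1)$.
\end{proof}

We need one more formula. For $q\in[0,1]^m$, let $A$ contain each $i$ independently with probability $1-q_i$, and put
\[
\omega_j(q)=-\frac{\partial}{\partial q_j}\E f(A)=\E\big[f(A\cup\{j\})-f(A\setminus\{j\})\big]\ge f(\{j\})\prod_{i\ne j}q_i\,.
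\]
The function $\omega_j$ does not depend on $q_j$. In every other variable it is affine and, by submodularity, nondecreasing. Put $\Omega_j(a,\xi)=\omega_j(q_1(a,\xi),\dots,q_m(a,\xi))$. Take expectations in the integral in \eqref{eq:F}, use the independence of the blocks, and differentiate in $a$. By \eqref{eq:rep},
\begin{equation}\label{eq:sum}
G(t)=\sum_{j:\,\mu_j\ne0}\int_0^{\eps t}\Omega_j(t,\xi)\,\eta_j(t,\xi)\,d\xi\,.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) holds because every integrand in \eqref{eq:sum} is positive for $\xi>0$. Part (d) and the first half of (c) follow from Lemmas~\ref{lem:crit} and~\ref{lem:coupling}.

For (b), let $A_n=\{N(u)>\eps\}$. Almost surely, $F_\eps\circ N$ and $h_{A_n}\circ N$ differ by a constant near $u$, by \eqref{eq:F}. Lemma~\ref{lem:rep} and Euler's identity for homogeneous functions then give $\ip{\wstd-\wrob}{u}=h_{A_n}(N(u))$. The set $\Theta$ is bounded, each $h_A\circ N$ is Lipschitz, and $\E|u-\mu|\to0$. Therefore $g_n-\E h_{A_n}(N(\mu))\to0$. The set $A_n$ contains each $j$ independently with probability $1-\pi_j(n)$, and (b) follows.

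It remains to prove the second half of (c). Substituting $\xi=\theta\eps t$ in \eqref{eq:sum} gives
\[
G(t)=\eps\sum_{j:\,\mu_j\ne0}\int_0^1\Big[t^{-(d-d_j)}\Omega_j(t,\theta\eps t)\Big]\Big[t^{d-d_j+1}\eta_j(t,\theta\eps t)\Big]\,d\theta\,.
\]
Both brackets are positive. Fix $j$ and $\theta\in(0,1]$. We show that the first bracket is nonincreasing, and that the second is strictly decreasing in the stated range.

By \eqref{eq:scale}, replacing $t$ by $\lambda t$ with $\lambda\ge1$ multiplies $q_i(t,\theta\eps t)$ by at most $\lambda^{d_i}$. As a function of $q_i$ alone, $\omega_j$ has the form $c_0+c_1q_i$ with $c_0,c_1\ge0$. Changing one variable at a time, we see that $\Omega_j(t,\theta\eps t)$ is multiplied by at most $\prod_{i\ne j}\lambda^{d_i}=\lambda^{d-d_j}$. So the first bracket is nonincreasing.

For the second bracket, whiten block $j$ and drop its index. Since $\eta(a,\xi)=\int_{\xi K}\ip{a\mu-z}{\mu}\varphi(a\mu-z)\,dz$, the bracket equals
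\[
t^{d+2}\int_{\theta\eps K}\ip{\mu-z}{\mu}\,\varphi(t(\mu-z))\,dz\,.
\]
Let $X$ be a standard Gaussian vector conditioned on $t(\mu-\theta\eps K)$, and let $\bar X=\E X$. The derivative of the bracket is a negative multiple of
\[
T=\E\big[\ip X\mu(|X|^2-d-2)\big]=\ip{\bar X}{\mu}\big(\E|X|^2-d-2\big)+\Cov\big(\ip X\mu,|X|^2\big)\,.
\]
Assume $t^2\Delta^2\ge d+2+3s/\Delta$. By convexity $\bar X\in t(\mu-\eps K)$, so $|\bar X|\ge t\Delta$. Lemma~\ref{lem:mean} gives $\ip{\bar X}{\mu}\ge|\bar X|^2/t\ge\Delta|\bar X|$. Also $\E|X|^2-d-2\ge3s/\Delta$. So the first term of $T$ is at least $3s|\bar X|$.

By (F2), $\E|X|^2\le|\bar X|^2+d_j\le2|\bar X|^2$. By Cauchy--Schwarz and (F2) again, the covariance term is at least $-s\cdot2(\E|X|^2)^{1/2}\ge-2\sqrt2\,s|\bar X|$. Hence $T\ge(3-2\sqrt2)s|\bar X|>0$.
\end{proof}

\section{Proof of Corollary~\ref{cor:norm}}\label{app:cor}

\begin{proof}
Positivity and parts (a) and (b) are Theorem~\ref{thm:main} and Lemma~\ref{lem:crit} with $m=1$. For (c), whiten the block. The hypothesis becomes $\eps N^*(\mu)\le|\mu|^2$, so $\ip{t\mu-z}{\mu}\ge0$ whenever $N(z)\le\eps t$. Here $F_r(v)=W\big(r-(r-v)_+\big)$, and \eqref{eq:rep} gives
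\begin{align*}
G(t)&=W\int(\eps t-N(z))_+\,\ip{t\mu-z}{\mu}_+\,\varphi(t\mu-z)\,dz\\
&=Wt^{d+2}\int(\eps-N(z))_+\,\ip{\mu-z}{\mu}_+\,\varphi(t(\mu-z))\,dz\,.
\end{align*}
Each factor in the first integrand is log-concave in $(t,z)$, so $G$ is log-concave by (F1). The second line shows that $G$ is analytic, and that $tG'(t)/G(t)$ lies between $d+2-t^2D^2$ and $d+2-t^2\Delta^2$. So $G$ has exactly one critical point, and it lies in the stated range.
\end{proof}

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

Call a nonempty set $S\subseteq[m]$ \emph{flat} if
\[
h(v+\lambda\one_S)=h(v)+\lambda f(S)\qquad\text{for all $\lambda\ge0$ and all $v\ge0$ supported in $S$.}
\]

\begin{lemma}\label{lem:flat}
If every nonempty set is flat, then $P$ is a polymatroid.
\end{lemma}

\begin{proof}
Let $v\ge0$ have support $S\ne\emptyset$, and let $\lambda=\min_{j\in S}v_j$. Then $h(v)=h(v-\lambda\one_S)+\lambda f(S)$, and $v-\lambda\one_S$ has smaller support. By induction, $h(v)=\int_0^\infty f(\{v>\xi\})\,d\xi$. In particular
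\[
f(A\cup B)+f(A\cap B)=h(\one_A+\one_B)\le f(A)+f(B)\,.
\]
By (F3), $P$ and the polymatroid defined by $f$ have the same support function on $\bR^m_{\ge0}$. Both support functions depend only on $v_+$, so the two sets are equal.
\end{proof}

For $v\ge0$ let $\rho(v)=\lim_{r\downarrow0}F_r(v)/r$. The limit exists because $h$ is convex. The function $\rho$ is bounded, and $\rho(\lambda v)=\rho(v)$ for $\lambda>0$. Define the symmetric matrix
\[
H(\Sigma)=\int\rho(N(z))\,\nabla^2\varphi_\Sigma(z)\,dz\,.
\]

\begin{lemma}\label{lem:small}
For every weight set, $\lim_{t\downarrow0}G(t)/t^2=\eps\,\mu^\top H(\Sigma)\mu$.
\end{lemma}

\begin{proof}
The function $\Psi$ is smooth and even in $a$, so $\partial_a\Psi(0,r)=0$. By \eqref{eq:rep},
\[
\frac{G(t)}{t^2}=\frac1t\int_0^1(\partial_a^2\Psi)(\theta t,\eps t)\,d\theta
=\eps\int_0^1\!\!\int\frac{F_{\eps t}(N(z))}{\eps t}\ \mu^\top\nabla^2\varphi_\Sigma(z-\theta t\mu)\,\mu\ dz\,d\theta\,.
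\]
The ratio in the integrand is bounded by $f([m])$ and tends to $\rho(N(z))$. Dominated convergence completes the proof.
\end{proof}

\begin{lemma}\label{lem:negative}
If $[m]$ is not flat, then $H(\Sigma)$ has a negative eigenvalue for some block diagonal positive definite $\Sigma$.
\end{lemma}

\begin{proof}
Put $k=\rho\circ N$. The variable $k(Z)$ depends only on the direction of $\Sigma^{-1/2}Z$, which is independent of its length. Hence
\[
\tr(\Sigma H(\Sigma))=\E\big[k(Z)\,(|\Sigma^{-1/2}Z|^2-d)\big]=0\,.
\]
Suppose that $H(\Sigma)\succeq0$ for all block diagonal $\Sigma\succ0$. Then $H(\Sigma)=0$ for all of them. By the heat equation, the derivative of $\Sigma\mapsto\int k\varphi_\Sigma$ in a symmetric direction $M$ is $\frac12\tr(MH(\Sigma))$. So $\int k\varphi_\Sigma$ equals a constant $c$ on the convex cone of block diagonal positive definite matrices. Equivalently,
\[
\int(k(z)-c)\,e^{-z^\top Mz/2}\,dz=0\qquad\text{for all block diagonal }M\succ0\,.
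\]
Differentiate repeatedly in the entries of $M$ at $M=I$. This shows that $k-c$ is orthogonal in $L^2(\varphi)$ to every monomial whose degree in each block is even. It is orthogonal to all other monomials as well, since $k$ is unchanged when one block changes sign. Polynomials are dense in $L^2(\varphi)$, so $k=c$ almost everywhere.

Under a standard Gaussian the block norms are independent, and each has a positive density on $(0,\infty)$, by polar coordinates. Therefore $\rho=c$ almost everywhere on $\bR^m_{\ge0}$. The convex function $\lambda\mapsto h(v+\lambda\one)$ has left derivative $\rho(v+\lambda\one)$. By Fubini's theorem, $h(v+\lambda\one)=h(v)+c\lambda$ for almost every $v\ge0$ and all $\lambda\ge0$. By continuity this holds for every $v\ge0$, and $v=0$ gives $c=f([m])$. So $[m]$ is flat, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
By Lemma~\ref{lem:flat}, some set $S$ is not flat. Suppose first that $S=[m]$. Lemma~\ref{lem:negative} gives $\Sigma$ and $\mu$ with $\mu^\top H(\Sigma)\mu<0$, and we rescale $\mu$ so that $\max_jN_j(\mu_j)<\eps$. Let $G$ be the function associated with $(\mu,\Sigma)$. The model with covariance $\lambda^2\Sigma$ has $g_n=G(\sqrt n/\lambda)$. By Lemma~\ref{lem:small},
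\[
\lambda^2g_n\to n\,\eps\,\mu^\top H(\Sigma)\mu\qquad\text{as }\lambda\to\infty
\]
for each $n$. So $0>g_1>\dots>g_{n_0}$ for large $\lambda$.

For general $S$, the vectors of $P$ supported in $S$ form a weight set in $\bR^S$, whose support function is the restriction of $h$. Apply the previous paragraph to this weight set and the blocks in $S$. For $j\notin S$ take $\mu_j=0$ and $\Sigma_j=\gamma^2I$. In the last expression of \eqref{eq:rep}, the factor $\ip{\Sigma^{-1}\mu}{Z}$ involves only the blocks in $S$, and $F_{\eps t}$ is bounded and continuous. On vectors supported in $S$, it agrees with the corresponding function of the restricted problem, because $h(v)=h(v_+)$. So as $\gamma\downarrow0$, each $g_n$ converges to the gap of the restricted problem. The finitely many strict inequalities therefore hold for small $\gamma>0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:linf}}\label{app:linf}

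Write $L=\log\cosh$. If $\alpha=\artanh\delta$, then $\cosh z-\delta\sinh z=e^{L(z-\alpha)-L(\alpha)}$.

\begin{lemma}\label{lem:b}
Let $\delta\in(0,1)$, $\alpha=\artanh\delta$, and
\[
b(\theta)=e^{-\theta^2\delta z/2}\big(\cosh(\theta z)-\delta\min\{1,6\theta\}\sinh(\theta z)\big)\,.
\]
If $z\ge6\alpha$, then $b(\theta)<b(1)$ for all $\theta\in[0,1)$.
\end{lemma}

\begin{proof}
Let $\beta=z/6\ge\alpha$. For $\theta\le1/6$ we have $b(\theta)\le\cosh\beta$. Since $L$ is convex and $L(0)=0$,
\[
L(5\beta)\ge L(2\beta)+3\beta\tanh(2\beta)>2L(\beta)+3\beta\tanh\beta\,.
\]
Hence
\[
\log b(1)=L(6\beta-\alpha)-L(\alpha)-3\beta\delta\ge L(5\beta)-L(\beta)-3\beta\tanh\beta>L(\beta)\,.
\]
This proves the claim for $\theta\le1/6$. On $[1/6,1]$ we have $(\log b)'(\theta)=z(\tanh(\theta z-\alpha)-\theta\delta)$. This function is concave, because $\theta z\ge\alpha$, and it is positive at $\theta=1$. So it is positive exactly on an interval ending at $1$. Thus on $[1/6,1]$ the function $b$ is strictly increasing after a possibly empty nonincreasing stretch. The claim follows from $b(1/6)<b(1)$.
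\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linf}]
The increasing stage is part of Theorem~\ref{thm:main}(c). For the decreasing stage, fix $t$ with $t^2\ge6\max_in_i$. Put
\[
\delta_i=\eps/\mu_i\,,\qquad\alpha_i=\artanh\delta_i\,,\qquad z_i=t^2\mu_i\eps/\sigma_i^2\,.
\]
Then $z_i\ge6\alpha_i$ by \eqref{eq:nj}. For $\xi=\theta\eps t$ with $\theta\in[0,1]$, let $c(\xi)=\eps\min\{1,6\theta\}$. The concavity of $\tanh$ on $[0,\infty)$ gives
\[
\mu_i\tanh(\theta z_i)\ge\mu_i\tanh(6\theta\alpha_i)\ge c(\xi)\,.
\]
By \eqref{eq:scalar}, this says that $\partial_aq_i+c\,\partial_\xi q_i\le0$ at $(t,\xi)$ for all $i$. Since $\omega_j$ is nondecreasing in each variable,
\begin{equation}\label{eq:transport}
\partial_a\Omega_j\le-c\,\partial_\xi\Omega_j\qquad\text{and}\qquad\partial_\xi\Omega_j\ge0\,.
\end{equation}

Consider the $j$-th term of \eqref{eq:sum} and drop the index. From \eqref{eq:scalar}, $\partial_a\eta=-\mu^2\partial_\xi(\varphi^++\varphi^-)$. With $b$ as in Lemma~\ref{lem:b}, put
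\[
B(\xi)=\mu^2(\varphi^++\varphi^-)-c(\xi)\,\eta=\frac{2\mu^2}{\sigma}\,\varphi\Big(\frac{t\mu}{\sigma}\Big)\,b(\theta)\,,
\]
where all functions are evaluated at $a=t$. Using \eqref{eq:transport} and $\eta\ge0$, and integrating $\Omega\,\partial_a\eta$ by parts, we obtain
\begin{align*}
\frac d{dt}\int_0^{\eps t}\Omega\,\eta\,d\xi
&=\eps\,(\Omega\eta)(t,\eps t)+\int_0^{\eps t}\big(\eta\,\partial_a\Omega+\Omega\,\partial_a\eta\big)\,d\xi\\
&\le\Omega(t,0)B(0)-\Omega(t,\eps t)B(\eps t)+\int_0^{\eps t}B\,\partial_\xi\Omega\,d\xi\\
&=\Omega(t,0)\big(B(0)-B(\eps t)\big)+\int_0^{\eps t}\big(B(\xi)-B(\eps t)\big)\,\partial_\xi\Omega\,d\xi\,.
\end{align*}
By Lemma~\ref{lem:b}, $B(\xi)<B(\eps t)$ for $\xi<\eps t$. The weights $\Omega(t,0)$ and $\partial_\xi\Omega\,d\xi$ are nonnegative, with total mass $\Omega(t,\eps t)>0$. So the derivative is negative. Summing over $j$ gives $G'(t)<0$.

For the last claim, let $\Theta$ be the unit $\ell_1$ ball, and give all $d$ coordinates the same mean and variance. Then $\omega_j(q)=\prod_{i\ne j}q_i$, and
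\[
G(t)=d\int_0^{\eps t}q_1(t,\xi)^{d-1}\eta_1(t,\xi)\,d\xi\,.
\]
Since $q_1(t,\cdot)$ is continuous and increasing and $\eta_1>0$, we get $g_n^{1/d}\to\pi_1(n)$ as $d\to\infty$. By Lemma~\ref{lem:crit}, for any $n_1\le n<n'$ we have $g_{n'}<g_n$ once $d$ is large. Given $C>1$, a large variance lets us take $n$ and $n'$ to be integers below $Cn_1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:cube}}\label{app:cube}

\begin{proof}
Let $\alpha=\artanh\delta$ and $L=\log\cosh$, and define
\[
\Lambda(z)=L(z-\alpha)-L(\alpha)-\frac{\delta z}2=\int_\alpha^{z-\alpha}\tanh\xi\,d\xi-\frac{\delta z}2\,.
\]
The equation for $\kappa$ reads $\Lambda(\delta\kappa)=0$. The function $\Lambda$ is strictly convex, with $\Lambda(0)=0$, $\Lambda'(0)<0$ and $\Lambda(z)\to\infty$ as $z\to\infty$. So it has a unique positive root $z_0=\delta\kappa$, and it is negative exactly on $(0,z_0)$. We will also use
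\begin{equation}\label{eq:E}
E_\delta(y)=2e^{-y/2}-(1-\delta)e^{-(1-\delta)^2y/2}-(1+\delta)e^{-(1+\delta)^2y/2}=2e^{-y/2}\big(1-e^{\Lambda(\delta y)}\big)\,,
\end{equation}
which is positive for $0<y<\kappa$ and negative for $y>\kappa$.

\emph{Lower bounds in \eqref{eq:kappa}.} By strict concavity, $\tanh\xi<\delta\xi/\alpha$ for $\xi>\alpha$. Hence $\int_\alpha^{2\alpha}\tanh\xi\,d\xi<3\alpha\delta/2$, which means $\Lambda(3\alpha)<0$. So $\kappa>3\alpha/\delta>3$.

Next put $p=(1-\delta)/2$ and $y=2\log(1/p)$. We must show $y<\kappa$, and we may assume $y>3$. Then $p^2<e^{-3}<1/20$ and $p<1/4$. We have
\[
\frac{E_\delta(y)}{2p}=\big(1-p^{4p^2}\big)-p^2(1-p)\,p^{1-8p+4p^2}\,.
\]
The first term is at least $1-e^{-6p^2}\ge6p^2/(1+6p^2)>4.6\,p^2$. If $p\le1/8$, the exponent $1-8p+4p^2$ is positive, and the second term is at most $p^2$. If $1/8<p<1/4$, the exponent exceeds $-3/4$, and the second term is at most $\frac78\,8^{3/4}p^2<4.2\,p^2$. So $E_\delta(y)>0$ and $y<\kappa$.

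\emph{Upper bounds in \eqref{eq:kappa}.} Since $z_0>3\alpha$, we have $\tanh(z_0-\alpha)>\tanh(2\alpha)=2\delta/(1+\delta^2)$. The trapezoid rule underestimates the integral of a concave function, so
\[
\frac{\delta z_0}2=\int_\alpha^{z_0-\alpha}\tanh\xi\,d\xi>\frac{z_0-2\alpha}2\Big(\delta+\frac{2\delta}{1+\delta^2}\Big)\,.
\]
This rearranges to $z_0<(3+\delta^2)\alpha$. Finally,
\begin{align*}
\frac{(3+\delta^2)\alpha}{\delta}-3&=\sum_{k\ge1}\Big(\frac3{2k+1}+\frac1{2k-1}\Big)\delta^{2k}\\
&<\sum_{k\ge1}\Big(\frac{2\delta^{2k-1}}{2k-1}+\frac{\delta^{2k}}k\Big)=2\log\frac1{1-\delta}\,,
\end{align*}
because $\frac3{2k+1}\le\frac1{2k-1}+\frac1k$ and $\delta^{2k}<\delta^{2k-1}$.

\emph{Part (a).} Writing out \eqref{eq:cube} gives
\[
G(t)=W\sum_{j\in J}\mu_j\Big[2\Phi\Big(\frac{t\mu_j}{\sigma_j}\Big)-\Phi\Big(\frac{t(\mu_j-\eps)}{\sigma_j}\Big)-\Phi\Big(\frac{t(\mu_j+\eps)}{\sigma_j}\Big)\Big]\,,
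\]
and therefore
\begin{equation}\label{eq:Gprime}
G'(\sqrt n)=\frac W{\sqrt{2\pi}}\sum_{j\in J}\frac{\mu_j^2}{\sigma_j}\,E_{\eps/\mu_j}\Big(\frac{n\mu_j^2}{\sigma_j^2}\Big)\,.
\end{equation}
The $j$-th term is positive for $0<n<n_j^*$ and negative for $n>n_j^*$. This proves (a).

\emph{Part (b).} By \eqref{eq:E}, the right side of \eqref{eq:Gprime} is an exponential sum in $n$, and by (a) it is not identically zero. After equal exponents are merged it has at most $|J|$ positive coefficients, and so at most $2|J|$ sign changes. By (F4) it has at most $2|J|$ real zeros, one of which is $n=0$. Thus $g_n$ has at most $2|J|-1$ critical points in $(0,\infty)$. Between two local maxima lies another critical point, so there are at most $|J|$ local maxima.

To attain the bound, take $\mu_j=2\eps$ and $\sigma_j=\lambda^j$ for $j\in[d]$, with $\lambda$ a large integer. Then $g_n=\sum_j\psi(n/\lambda^{2j})$, where $\psi$ is the gap of one coordinate with mean $2\eps$ and unit variance. The function $\psi$ is positive and tends to $0$ at both $0$ and $\infty$. As $\lambda\to\infty$, the gap at $n=\lambda^{2k}$ tends to $\psi(1)$ for each $k\in[d]$, and the gap at $n=\lambda^{2k\pm1}$ tends to $0$. For large $\lambda$, each of the $d$ intervals $(\lambda^{2k-1},\lambda^{2k+1})$ therefore contains a local maximum, both over the reals and along the integers.
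\end{proof}

\end{document}
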